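# Pattern Collapse in Online Non-Negative Learning with Randomly Initialized Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

The online algorithm of Wang, Vipperla, Evans and Zheng codes each piece of a signal by drawing random coefficients and applying $K$ multiplicative updates. We ask whether this random start affects what is ultimately learned. We show that it can make all $R$ patterns merge into one. For non-negative matrix factorization with unit-norm patterns and a Dirichlet($\alpha$) start, this collapse has the sharp threshold $\sigma_1/\sigma_2=1+\alpha RK$, where $\sigma_1,\sigma_2$ are the leading eigenvalues of the second moment matrix of the frames. Above the threshold, collapse attracts an open set of initial patterns. Below it, collapse has probability zero. The threshold is the same for active and inertial learning. Collapse can occur even when learning starts from an exact factorization of noiseless data, and it also occurs with convolutive patterns and sparse coding.

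**Index Terms**

Non-negative matrix factorization, convolutive NMF, online pattern learning, random initialization, phase transition, stochastic approximation

## I. Introduction

Non-negative matrix factorization (NMF) [2] represents a signal as an additive combination of a few patterns. Its convolutive extension [3] lets each pattern span several frames. For large databases the patterns are learned online, from statistics that summarize the data already processed [1], [4], [5].

The algorithm of Wang et al. [1] initializes the coefficients of every piece at random and applies only $K$ multiplicative updates, a regime which they call *imperfect learning*. In batch learning a random start is drawn once and then refined. Here a new one is drawn for every piece, and whatever remains of it after $K$ updates is stored permanently. Under assumptions which they describe as strong, the authors conclude that the patterns approach a local minimum of the expected cost plus a bias term. This leaves a natural question: what does the stored randomness do to the patterns, and how many updates are needed to overcome it?

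Existing analyses do not answer this. The convergence theory of [4] uses exact coefficients, and its extensions [6], [7] allow errors that vanish as learning proceeds. The studies of truncated sparse coding in [8], [9] give upper bounds on the errors of the coefficients, gradients and patterns. Random and warm restarts are discussed in [5] as implementation choices.

In this article we show that the random start pulls the patterns together, and we find the exact condition under which it can merge them all. The number of updates needed to exclude this grows linearly with the eigenvalue ratio of the data. We also show that the learner can abandon an exact factorization, and that its limit need not be a local minimum even of the biased cost.

The closest phenomena that we know are the spectral thresholds of deterministic annealing [10], of dropout in matrix factorization [11], and of posterior collapse [12]. Those results concern minimizers of an explicitly regularized objective. Here no regularizer is needed, and the threshold is dynamical: the critical $K$ is twice the value predicted by the curvature of the biased cost.

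Section II formulates the algorithm and Section III presents the analysis. Section IV gives examples and Section V concludes. Two tools from stochastic approximation are proved in the Appendix.

## II. Online learning with random initialization

### A. Problem formulation

A piece $X\in\mathbb R_+^{M\times N}$ is approximated by $R$ patterns of convolution range $P\le N$, where $M,R\ge2$. Write $W=[W(0)\ \cdots\ W(P-1)]\in\mathbb R_+^{M\times RP}$. For coefficients $H\in\mathbb R_+^{R\times N}$, let $\mathbf H$ stack the right shifts of $H$ by $0,\dots,P-1$ columns, padded with zeros. The reconstruction is $\tilde X=W\mathbf H$. With sparsity weight $\lambda\ge0$, the coefficient update of [1] is

$$H_{rn}\leftarrow \frac{H_{rn}}{P}\sum_{0\le p<P,\ n+p\le N}\frac{(W(p)^TX)_{r,n+p}}{(W(p)^T\tilde X)_{r,n+p}+\lambda}.\tag{1}$$

The statistics of a piece, and the pattern update for statistics $S=(A,B)$, are

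$$s(X,H)=\frac1N\big(\mathbf H\mathbf H^T,\ X\mathbf H^T\big),\qquad \Psi(W,S)=\mathcal N\Big(W\odot\frac{B}{WA}\Big).\tag{2}$$

The product $\odot$ and the division are element-wise. The normalization $\mathcal N$ is either *global*, giving each $W(p)$ unit Frobenius norm as in [1], or *columnwise*, giving each column unit Euclidean norm. Our results cover both unless stated otherwise.

### B. Online algorithm and collapse

Fix $K\ge1$, a set $\mathcal K\subseteq\{0,\dots,K-1\}$ and a normalized $W_0$ with positive entries. Piece $u\ge1$ is processed as follows, with $\gamma=1/u$.

1. Draw $H$ at random and set $W=W_{u-1}$.
2. For $k=0,\dots,K-1$: if $k\in\mathcal K$, set $W\leftarrow\Psi(W,(1-\gamma)S_{u-1}+\gamma s(X_u,H))$; then, in either case, apply (1).
3. Set $S_u=(1-\gamma)S_{u-1}+\gamma s(X_u,H)$ and $W_u=\Psi(W,S_u)$.

This is Algorithm 1 of [1], with averages in place of sums. *Active* learning takes $\mathcal K=\{0,\dots,K-1\}$, and *inertial* learning takes $\{0\}$ or $\emptyset$. The first piece may use a different set.

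The learner *collapses* if the sequence of all pattern matrices that it computes converges to a positive matrix whose $R$ patterns are proportional to each other. For $P=1$, this means a positive limit of rank one.

## III. Collapse analysis

### A. Assumptions and local form

We assume the following throughout.

(A) **The pieces are independent and identically distributed (i.i.d.), with entries in a compact subset of $(0,\infty)$.** Frames within a piece may be dependent.

(B) **The initial columns of $H$ are i.i.d. copies of an exchangeable vector $\xi\in(0,1]^R$, independent of the data, and $\xi/\sum_r\xi_r$ has the whole simplex as its support.** Our two examples are the symmetric Dirichlet($\alpha$) law and independent uniform entries, for which we put $\alpha=3$. In both, $\xi$ is proportional to a vector of i.i.d. variables whose squared mean is $\alpha$ times their variance.

**Lemma 3.1:** Apply (1) at most $K$ times, each time with a pattern matrix from a fixed compact set of positive matrices. The entries of $H$, and their derivatives of any fixed order in these matrices and in $X$, are bounded uniformly in $X$ and the initial coefficients. For $P=1$ the bounds do not depend on $N$.

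*Proof:* Each denominator in (1) is at least $H_{rn}$ times the squared norm of a column of $W$, so $H$ is bounded. Each entry is computed by a fixed number of additions, multiplications and divisions of positive numbers. In logarithmic variables these operations are $\log(e^x+e^y)$ and $x\pm y$, whose derivatives of positive order are bounded. The derivatives of $\log H$, and hence of $H$, are therefore bounded. ■

Let $F(W)=\mathbb E\,s(X,H)$, where $H$ results from $K$ updates with $W$ fixed. Consider a positive $W^\circ$ with $\Psi(W^\circ,S^\circ)=W^\circ$, where $S^\circ=F(W^\circ)$. We call it a *regular equilibrium* if $\partial_W\Psi(W^\circ,S^\circ)$ has spectral radius below one on the manifold of normalized matrices.

Near a regular equilibrium, the implicit function theorem gives a locally unique smooth solution $W=\Phi(S)$ of $\Psi(W,S)=W$. Put $e_u=W_u-\Phi(S_u)$ in a chart, and let $\omega_u$ denote piece $u$ with its initial coefficients. For small $\gamma$, and $(S_{u-1},e_{u-1})$ near $(S^\circ,0)$, the algorithm reads

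$$S_u=S_{u-1}+\gamma\, G(S_{u-1},e_{u-1},\gamma,\omega_u),\qquad e_u=E(S_{u-1},e_{u-1},\gamma,\omega_u).\tag{3}$$

This recursion has two properties.

(i) By Lemma 3.1, $G$, $E$ and their derivatives in $(S,e,\gamma)$ are bounded uniformly in $\omega$.

(ii) At $\gamma=0$ the algorithm just iterates $\Psi(\cdot,S)$. Thus $E(S,e,0,\omega)$ does not depend on $\omega$ and vanishes at $e=0$. In a suitable norm, $\|\partial_eE\|\le\rho<1$ near $(S^\circ,0,0)$.

The mean field and its Jacobian at $S^\circ$ are

$$\varphi(S)=\mathbb E\,G(S,0,0,\omega)=F(\Phi(S))-S,\qquad L=F'\Phi'-I.$$

The nonzero eigenvalues of $F'\Phi'$ and $\Phi'F'$ agree, with multiplicities.

### B. The collapse threshold

In this subsection and the next, $P=1$ and $\lambda=0$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma=\mathbb E[XX^T]/N$. By the Perron–Frobenius theorem, $\sigma_1>\sigma_2$, and the leading eigenvector $m$ is the only positive unit eigenvector. Let $m_2$ be a unit eigenvector for $\sigma_2$. Expectations involving a frame $x$ include an average over its position in the piece.

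Let $\mathcal A$ be the set of positive vectors $a$ for which $ma^T$ is normalized. It consists of the positive unit vectors under global normalization, and of $\mathbf 1$ alone under columnwise normalization. Let $\bar a$ be its member with equal entries. For $a\in\mathcal A$ define

$$\Lambda=\operatorname{diag}a,\qquad\theta=\frac{\Lambda\xi}{a^T\xi},\qquad \Theta=\mathbb E\,\theta\theta^T,\qquad D=\operatorname{diag}\mathbb E\,\theta .$$

By (B), $\Theta$ is positive definite, and $D-\Theta$ is positive semidefinite with kernel spanned by $\mathbf 1$. Hence $\Theta^{-1}(D-\Theta)$ has real eigenvalues $0=c_1<c_2\le\dots\le c_R$. Put $c(a)=c_R$, which is continuous in $a$. We call $a$ *stable* if

$$\sigma_2\,(1+Kc(a))<\sigma_1,\tag{4}$$

and *unstable* if the opposite strict inequality holds.

**Lemma 3.2:** The positive rank-one solutions of $W=\Psi(W,F(W))$ are the matrices $ma^T$ with $a\in\mathcal A$. All are regular equilibria. Theorem A1 applies to them if $a$ is stable, and Theorem A2 applies if $a$ is unstable.

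*Proof:* Let $W=wa^T$ with $\|w\|=1$, and write $y=\Lambda h$ for the scaled coefficients of a frame $x$. After one or more updates, $y=(w^Tx)\theta$. Thus $F(W)$ consists of

$$A=(w^T\Sigma w)\,\Lambda^{-1}\Theta\Lambda^{-1},\qquad B=\Sigma w\,\mathbf 1^TD\Lambda^{-1}.$$

Since $\mathbf 1^T\Theta=\mathbf 1^TD$, the updated matrix is $\mathcal N(\Sigma w\,a^T)$. It equals $W$ exactly when $w=m$.

We next differentiate (2) at $W^\circ=ma^T$. Write $dW=U\Lambda$. Before normalization, the output varies by $U^+\Lambda$, where

$$U^+=U(I-\Theta D^{-1})+\sigma_1^{-1}(dB-W^\circ dA)\Lambda D^{-1}.\tag{5}$$

Normalization projects along the multiples of $m\mathbf 1^T$ in the global case, and along all matrices $mb^T$ in the columnwise case. Both subspaces are invariant under right multiplication by $I-\Theta D^{-1}$, whose eigenvalues are $c_i/(1+c_i)\in[0,1)$. This proves regularity. Normalization leaves $V=(I-mm^T)U$ unchanged, so (5) shows that $dW=\Phi'dS$ satisfies

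$$V\Theta=\sigma_1^{-1}(I-mm^T)\,dB\,\Lambda.\tag{6}$$

To compute $F'$, take $dW=V\Lambda$ with $m^TV=0$. The Gram matrix $W^TW$ is unchanged to first order. To that order, (1) is

$$y_r\leftarrow y_r\,\frac{m^Tx+(V^Tx)_r}{\mathbf 1^Ty}.$$

Induction on the number of updates gives

$$dy=\big(K\operatorname{diag}\theta-(K-1)\theta\theta^T\big)V^Tx,\qquad dB\,\Lambda=\Sigma V\big(\Theta+K(D-\Theta)\big).\tag{7}$$

The map $\Phi\circ F$ is the identity on $\{ma^T:a\in\mathcal A\}$ near $W^\circ$. So $F$ maps this set onto a manifold of zeros of $\varphi$, of dimension $\dim\mathcal A$. Modulo the tangent space of the set, (6) and (7) show that $\Phi'F'$ acts as

$$V\mapsto\sigma_1^{-1}\Sigma V\big(I+K(D-\Theta)\Theta^{-1}\big).$$

Its eigenvalues are $(\sigma_j/\sigma_1)(1+Kc_i)$ for $j\ge2$. If $a$ is stable, all but $\dim\mathcal A$ eigenvalues of $L$ are therefore negative, as Theorem A1 requires.

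If $a$ is unstable, choose $v\neq0$ with $(D-\Theta)v=c(a)\Theta v$, and put $\ell(S)=m_2^TB\Lambda v$. Variations of $a$ do not change $\ell(F(ma^T))=0$. Hence (6) and (7) give $\ell L=\nu\ell$, where

$$\nu=(\sigma_2/\sigma_1)(1+Kc(a))-1>0.$$

At $W^\circ$, the statistics of a piece satisfy

$$\ell(s)=\frac1N\sum_n(m_2^Tx_n)(m^Tx_n)(v^T\theta_n).$$

The vector $v$ is not constant, so $v^T\theta$ has positive variance. Since $\sigma_2>0$, conditioning on $X$ shows that $\ell(s)$ has positive variance, as Theorem A2 requires. ■

These formulas explain the mechanism. The pattern update regresses the frames on the coefficients. Near collapse, the useful differences between coefficients grow linearly in $K$, while their random differences are not damped. Regression on such noisy coefficients can shrink the differences between the patterns.

**Lemma 3.3:** With $q=\mathbb E\|\xi/\sum_r\xi_r\|^2$, we have $c(\bar a)=R(1-q)/(Rq-1)$. For Dirichlet($\alpha$) initialization, $c(\bar a)=\alpha R$, and $c(a)\ge\alpha(R-1)$ for every $a$.

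*Proof:* At $\bar a$, exchangeability gives $D=I/R$. It also shows that $\Theta$ has eigenvalue $1/R$ on $\mathbf 1$ and $(q-1/R)/(R-1)$ on $\mathbf 1^\perp$. This gives the first formula. For the Dirichlet law, $q=(\alpha+1)/(\alpha R+1)$, so $c(\bar a)=\alpha R$.

For general $a$, replace $\xi$ by independent Gamma($\alpha$) variables, which leaves the law of $\theta$ unchanged. Put $p_r(t)=a_rt/(1+a_rt)$ and $\Gamma(t)=\prod_r(1+a_rt)^{-\alpha}$. The identities $T^{-1}=\int_0^\infty e^{-tT}dt$ and $T^{-2}=\int_0^\infty te^{-tT}dt$, with $T=a^T\xi$, give

$$\mathbb E\theta_r=\alpha\int_0^\infty p_r\Gamma\,\frac{dt}t,\qquad \mathbb E\theta_r^2=\alpha(\alpha+1)\int_0^\infty p_r^2\Gamma\,\frac{dt}t .$$

Let $\langle\cdot\rangle_r$ be the average under the density proportional to $p_r\Gamma/t$. The diagonal entries of $D^{-1/2}\Theta D^{-1/2}$ are then $q_r=(\alpha+1)\langle p_r\rangle_r$.

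Suppose that $a_1$ is the smallest entry of $a$. The function $p_1\Gamma$ vanishes at $0$ and $\infty$, and $t(p_1\Gamma)'=p_1\Gamma\,(1-p_1-\alpha\sum_rp_r)$. Therefore

$$\langle p_1\rangle_1+\alpha\sum_r\langle p_r\rangle_1=1.$$

Both $p_r$ and $p_1/p_r$ are nondecreasing, so Chebyshev's association inequality gives $\langle p_r\rangle_r\le\langle p_r\rangle_1$. It follows that $q_1+\alpha\sum_rq_r\le\alpha+1$.

The matrix $D^{-1/2}\Theta D^{-1/2}$ has an eigenvalue $1$, and its least eigenvalue is $\kappa=1/(1+c(a))$. Thus $q_1\ge\kappa$ and $\sum_rq_r\ge1+(R-1)\kappa$. Substitution gives $\kappa(1+\alpha(R-1))\le1$, which is the claim. ■

When the frames are i.i.d., we define the *mean recursion* by replacing every $s(X,H)$ in the algorithm with its expectation. This recursion is deterministic and does not depend on $N$. Let $\mathcal B$ be the set of $W_0$ from which its state $(S_u,W_u)$ converges to $(F(ma^T),ma^T)$ for some stable $a$.

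**Lemma 3.4:** The set $\mathcal B$ is open. For $W_0\in\mathcal B$, with probability tending to one as $N\to\infty$, the learner collapses to a limit within any prescribed distance of the limit of the mean recursion.

*Proof:* The mean recursion and the learners for all $N$ have the form (3), with the same $\varphi$ and common bounds. Theorem A1 thus supplies one open set $\mathcal U$ and one sequence $\epsilon_n\to0$ for all of them. The mean recursion lies in $\mathcal U$ at every large time $n$.

Fix such an $n$ with $\epsilon_n<1$. By continuity, the mean recursion from nearby starts also lies in $\mathcal U$ at time $n$. By Theorem A1 it converges to a nearby equilibrium, which is stable. Hence $\mathcal B$ is open.

Next apply Lemma 3.1 and the law of large numbers successively to the finitely many updates up to time $n$. The state of the learner at time $n$ converges in probability, as $N\to\infty$, to that of the mean recursion. The lower limit of the required probability is thus at least $1-\epsilon_n$, and $n$ can be taken arbitrarily large. ■

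We can now prove the main result.

**Proposition 3.5:** For every $K$ and $\mathcal K$:

(1) For every $N$ and $W_0$, almost surely any collapsed limit has the form $ma^T$ with $\sigma_2(1+Kc(a))\le\sigma_1$.

(2) Suppose that $\sigma_2(1+Kc(\bar a))<\sigma_1$ and that the frames are i.i.d. There is an open set of initial matrices, containing every positive normalized matrix with equal columns, from which the probability of collapse tends to one as $N\to\infty$.

*Proof:* (1) Suppose that the pattern matrices converge to a positive $W_\infty$. The strong law of large numbers holds simultaneously on a countable dense set of fixed pattern matrices. Lemma 3.1 then gives $S_u\to F(W_\infty)$, and so $W_\infty=\Psi(W_\infty,F(W_\infty))$. By Lemma 3.2, a collapsed limit is $ma^T$.

For each unstable $a$, Theorem A2 gives a neighborhood of the equilibrium in which the learner almost surely does not remain. Countably many such neighborhoods cover all the unstable equilibria.

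(2) By Lemma 3.4, it suffices to show that $w_0\bar a^T\in\mathcal B$ for every positive unit vector $w_0$. By exchangeability, the mean recursion keeps $W=w\bar a^T$, the columns of $B$ equal, and the column sums of $A$ equal. Each pattern update then sets $w$ to the normalized column of the current $B$.

Let $b_u$ be the column of $B_u$, multiplied by $R\bar a_1$. Then

$$b_u=(1-\gamma)b_{u-1}+\gamma\Sigma w,\qquad w=b_{u-1}/\|b_{u-1}\|+O(\gamma),$$

where $w$ is the pattern used in the last coefficient update. Also $\sigma_1\min_im_i\le m^Tb_u\le\|b_u\|\le\sigma_1$. The tangent $\psi_u$ of the angle between $b_u$ and $m$ therefore satisfies

$$\psi_u\le\big(1-\gamma(1-\sigma_2/\sigma_1)\big)\psi_{u-1}+O(\gamma^2).$$

Hence $\psi_u\to0$. The patterns converge to $m\bar a^T$, and the averaged statistics converge to $F(m\bar a^T)$. ■

Under columnwise normalization $\mathcal A=\{\bar a\}$, so the threshold $1+Kc(\bar a)$ is sharp for every initialization law. Lemma 3.3 makes it explicit.

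**Corollary 3.6:** With Dirichlet($\alpha$) initialization, collapse occurs as in Proposition 3.5(2) if

$$\sigma_1/\sigma_2>1+\alpha RK.$$

It has probability zero if $\sigma_1/\sigma_2<1+\alpha RK$ under columnwise normalization, and if $\sigma_1/\sigma_2<1+\alpha(R-1)K$ under global normalization.

We now compare the threshold with two costs. Let $f(W)=\mathbb E\min_{h\ge0}\|x-Wh\|^2$. Let $g(W)=\mathbb E\|x-Wh\|^2$, with $h$ obtained by $K$ updates from the random start. Thus $g$ is $f$ plus the expected bias, the form considered in [1, Section III-C].

**Proposition 3.7:** If $\sigma_1<\sigma_2(1+2Kc(a))$, then $ma^T$ is a local minimum of neither $f$ nor $g$.

*Proof:* Replace two patterns by multiples of $m\pm\varepsilon m_2$. Their cone contains $m+zm_2$ for $|z|\le\varepsilon$. No frame is fitted worse, and every frame with $m_2^Tx\ne0$ is fitted strictly better. So $f$ decreases.

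For $g$, take $v\ne0$ with $(D-\Theta)v=c(a)\Theta v$ and put $W=(m\mathbf 1^T+\varepsilon m_2v^T)\Lambda$. The squared residual is

$$(m^Tx-\mathbf 1^Ty)^2+\|(I-mm^T)x-\varepsilon m_2v^Ty\|^2.$$

Substitute $y=(m^Tx)\theta+\varepsilon\,dy+O(\varepsilon^2)$, using (7) with $V=m_2v^T$. The linear term has mean zero, and

$$g(W)-g(ma^T)=\varepsilon^2\,v^T\Theta v\,\big[\sigma_2+\sigma_1-2\sigma_2(1+Kc(a))\big]+O(\varepsilon^3).$$

This is negative for small $\varepsilon$. Normalization changes $a$ by $O(\varepsilon^2)$. It does not affect the quadratic term, because $g(ma^T)=\operatorname{tr}\Sigma-\sigma_1$ for all positive $a$. ■

In the range $1+Kc(\bar a)<\sigma_1/\sigma_2<1+2Kc(\bar a)$, imperfect learning is thus attracted to points that are local minima of neither cost. The local optimality conclusion of [1] cannot hold without additional assumptions.

### C. Collapse from the exact patterns

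Proposition 3.5(2) does not say how far the attraction reaches. We now show that it can reach an exact factorization.

**Proposition 3.8:** Let the initialization be Dirichlet($\alpha$), or uniform with $\alpha=3$. Fix $K$ and $\mu\in(0,1)$ with

$$\mu^K>\frac{\alpha}{\alpha+1}.\tag{8}$$

Let $M=R$ and $W^*=\mathcal N(\mathbf 1\mathbf 1^T+\beta_*I)$, with $\beta_*>0$ chosen so that distinct columns have cosine $\mu$. Draw the frames independently and uniformly from these columns. For every sufficiently large $R$, the learner started at $W_0=W^*$ collapses with probability tending to one as $N\to\infty$. The cost $f$ then rises from zero to a fraction $(1-1/R)(1-\mu)$ of the signal energy.

*Proof:* Put $\tau=1/\mu-1=\beta_*^2/(R+2\beta_*)$, so that $\beta_*^2/R\to\tau$ as $R\to\infty$. By (8), we can fix $b_0$ and $\rho_0$ with

$$(1+\tau)^K-1<b_0<\rho_0<1/\alpha.$$

The eigenvalues of $\Sigma$ are proportional to $1+(R-1)\mu$ and to $1-\mu$, the latter with multiplicity $R-1$. This gives the stated cost and $\sigma_1/\sigma_2=1+R/\tau$.

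Let $\theta=\xi/\sum_r\xi_r$ and $\varepsilon=\max_r\theta_r$. By the law of large numbers, $R\|\theta\|^2\to1+1/\alpha$ in probability, and hence $\mathbb E\varepsilon\to0$. Fatou's lemma and Lemma 3.3 give $\limsup c(\bar a)/R\le\alpha$. Since $K\tau<1/\alpha$, the vector $\bar a$ is stable for large $R$. By Lemma 3.4, it remains to show that the mean recursion converges to $m\bar a^T$.

*Reduction to scalars.* By symmetry, throughout the mean recursion $W$, $A$ and $B$ are positive multiples of $\mathbf 1\mathbf 1^T+\beta I$, $\mathbf 1\mathbf 1^T+\rho I$ and $\mathbf 1\mathbf 1^T+bI$, respectively. The pattern update is

$$1+\beta^+=\frac{(1+\beta)(1+b)}{1+\beta\rho/(R+\beta+\rho)}=\frac{(1+b)(R+\beta+\rho)}{\rho+(R+\beta)/(1+\beta)}.\tag{9}$$

For $\beta,\rho,b\ge0$, we have $\beta^+\ge0$. Moreover, $\beta^+$ is increasing in $\beta$ and $b$, and nonincreasing in $\rho$.

*Bounds for one piece.* We claim the following for large $R$. If $k\le K$ coefficient updates use parameters $\beta_1,\dots,\beta_k\in[0,\bar\beta]$, where $\bar\beta\le\beta_*$, then the expected statistics satisfy

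$$\rho\ge\rho_0,\qquad 0\le b\le b_0\bar\beta/R.\tag{10}$$

For $k=0$ we have $\rho=1/\alpha$ and $b=0$. Otherwise, let the frame be column $J$. Let $p$ be the current coefficient vector divided by its sum. Up to a deterministic factor, update $j$ returns

$$h_r=p_r\,\frac{1+t_j\mathbb 1_{r=J}}{1+t_j'p_r},\qquad t_j=\frac{\beta_j\beta_*}{R+\beta_j+\beta_*},\qquad t_j'=\frac{\beta_j^2}{R+2\beta_j}.$$

Both $t_j$ and $t'_j$ lie in $[0,\tau]$, and $\bar t=\max_jt_j\le\bar\beta\beta_*/R$. Below, implied constants depend only on $K$ and $\tau$.

All $p_r$ and $h_r$ stay within constant factors of $\theta_r$. Consequently $\sum_rh_r=1+O(\varepsilon)$ and $h_r\ge\theta_r(1-O(\varepsilon))$. By Fatou's lemma,

$$1+\rho\ge\frac{(R-1)\,\mathbb E\|h\|^2}{\mathbb E(\sum_rh_r)^2}\ge1+\frac1\alpha-o(1),$$

uniformly in the $\beta_j$. This proves the first part of (10).

For the second part, let $h$ and $h'$ be the outputs for $J=1$ and $J=2$ from the same $\xi$. By induction,

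$$\log(h_r/h'_r)=(\mathbb 1_{r=1}-\mathbb 1_{r=2})\sum_j\log(1+t_j)+O(\varepsilon\bar t).$$

Indeed, coordinates 1 and 2 carry a fraction $O(\varepsilon)$ of each sum. Dividing by the sums therefore adds only $O(\varepsilon\bar t)$ to this logarithm. Then $p_r-p_r'=O(\varepsilon\bar t)$, so the next denominators also contribute $O(\varepsilon\bar t)$.

Exchangeability gives $\mathbb E[\varepsilon\theta_1]=\mathbb E\varepsilon\,\mathbb E\theta_1$. Thus

$$\mathbb Eh_1/\mathbb Eh_1'=\prod_j(1+t_j)+O(\bar t\,\mathbb E\varepsilon).$$

The product is at least $1+\bar t$. By convexity, it is at most $1+(\bar t/\tau)((1+\tau)^K-1)$. Finally,

$$b=\frac{\beta_*(\mathbb Eh_1-\mathbb Eh_1')}{\mathbb Eh_1+(R-1+\beta_*)\mathbb Eh_1'}.$$

For large $R$ we obtain

$$0\le b\le\frac{\bar\beta}{R}\cdot\frac{\beta_*^2}{R\tau}\big((1+\tau)^K-1+o(1)\big),$$

which completes the proof of (10).

*Convergence.* The bounds (10) are preserved by positive combinations of statistics. Take $R$ so large that $b_0/R<\rho_0/(R+\beta_*+\rho_0)$. If (10) holds and $0\le\beta\le\bar\beta$, with $0<\bar\beta\le\beta_*$, then (9) gives

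$$1+\beta^+\le\frac{(1+\bar\beta)(1+b_0\bar\beta/R)}{1+\bar\beta\rho_0/(R+\bar\beta+\rho_0)}<1+\bar\beta.\tag{11}$$

By induction, all values of $\beta$ stay in $[0,\beta_*]$. Let $\beta_\infty$ be their upper limit. For fixed $R$, the entries of $B$ contributed by each piece are bounded above and away from zero. Early pieces are therefore negligible, and the accumulated statistics satisfy $\limsup b\le b_0\beta_\infty/R$. If $\beta_\infty>0$, taking upper limits in (9) and using (11) gives $\beta_\infty<\beta_\infty$. Hence $\beta\to0$, and $W^*\in\mathcal B$. ■

### D. Convolutive and sparse learning

Neither convolution nor sparsity removes the phenomenon.

**Proposition 3.9:** Use columnwise normalization, with any $P$, $R$, $K$, $\lambda$ and $N\ge P$. Let $m$ be a positive unit vector, and let the pieces be $X=mt^T+\delta Z$. Here $(t,Z)$ is a fixed bounded random pair, with the entries of $t$ positive and bounded away from zero. As $\delta\to0$ and $W_0\to W^\circ=m\mathbf 1^T$, the probability of convergence to $R$ identical patterns tends to one.

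*Proof:* First take $\delta=0$. Every $B$ has the form $mb^T$, so every pattern update fixes $W^\circ$.

The matrix $A^\circ$ is positive definite. Otherwise some nontrivial combination $\sum_pv_p^T\overset{p\to}{H}$ vanishes almost surely. For the least $p$ with $v_p\ne0$, column $p+1$ gives $v_p^Th_1=0$, where $h_1$ is the first column of $H$. At $W^\circ$, however, (1) multiplies all entries of a column by the same factor. So $h_1$ is proportional to its random start, which contradicts (B).

On the tangent space $\{V:m^TV=0\}$, the derivative $\partial_W\Psi$ is right multiplication by $I-A^\circ\operatorname{diag}(A^\circ\mathbf 1)^{-1}$. The subtracted matrix is stochastic and similar to a positive definite matrix. Its eigenvalues lie in $(0,1]$, so $W^\circ$ is regular. By local uniqueness, $\Phi(F(W))=W^\circ$ for $W$ near $W^\circ$. Hence $\Phi'F'=0$, and every eigenvalue of $L$ is $-1$.

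For small $|\delta|$, the mean field therefore has a locally unique zero $S_\delta$, smooth in $\delta$. The algorithm is equivariant under permutations of the patterns. Uniqueness thus forces $\Phi(S_\delta)$ to have identical patterns.

Adjoin $\delta$ to $S$ as a constant coordinate. Theorem A1 applies to the curve of equilibria $(S_\delta,\delta)$ and supplies $\mathcal U$ and $\epsilon_n$. For $\delta=0$ and $W_0=W^\circ$, the law of large numbers shows that the state at time $n$ lies in $\mathcal U$ with probability $\pi_n\to1$. For each realization, this state is continuous in $(\delta,W_0)$. The lower limit of the collapse probability is thus at least $\pi_n(1-\epsilon_n)$ for every $n$. ■

## IV. Examples

Consider equally likely frames of equal norm, taken from $R$ positive spectra with mutual cosine $\mu$. With Dirichlet initialization, Corollary 3.6 shows that collapse is attracting when $\mu>\alpha K/(\alpha K+1)$, whatever the value of $R$. The table compares this bound with the sufficient condition (8) for collapse from the exact patterns at large $R$.

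| $K$ | Attracting, $\alpha=1$ | From $W^*$, $\alpha=1$ | Attracting, $\alpha=3$ | From $W^*$, $\alpha=3$ |
|---|---|---|---|---|
| 1 | 0.500 | 0.500 | 0.750 | 0.750 |
| 5 | 0.833 | 0.871 | 0.938 | 0.944 |
| 10 | 0.909 | 0.933 | 0.968 | 0.972 |

For $\mu$ near the bound in (8), the lost energy fraction is about $\log(1+1/\alpha)/K$ when $K$ and $R$ are large. No guarantee that is uniform over sources can therefore decay faster than $1/K$, even from an exact start.

For two patterns and uniform initialization, $q=2(1-\log2)$ and $c(\bar a)=(4\log2-2)/(3-4\log2)\approx3.40$. With $K=10$, collapse is attracting whenever the two spectra are less than $19^\circ$ apart.

Complete collapse does require coherent data. For $R=20$, $K=10$ and $\alpha=3$, the threshold ratio is $601$, and we do not suggest that it was reached in the experiments of [1].

## V. Conclusion

The random start used in imperfect learning has a permanent effect on the patterns. For NMF it causes a sharp transition to complete collapse, which is the same for active and inertial learning. Corollary 3.6 also gives a remedy. The threshold depends on the product $\alpha K$, so a less variable start excludes collapse as effectively as additional updates do.

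We have not treated equality in (4), or the merging of only some of the patterns. For convolutive or sparse learning we have proved collapse under columnwise normalization, and its exact threshold remains open.

## Appendix

Attraction and non-convergence theorems of the following kind are classical [13]–[15]. We give proofs because (3) has a fast variable and its equilibria need not be isolated. The coupling of two runs follows an idea of [16]. Both theorems concern recursion (3) with properties (i) and (ii), i.i.d. $\omega_u$, $\gamma=1/u$, $\varphi(S^\circ)=0$ and $L=\varphi'(S^\circ)$.

**Theorem A1:** Suppose that $\varphi$ vanishes on a smooth $d$-dimensional manifold through $S^\circ$, and that all but $d$ eigenvalues of $L$ have negative real part. For each neighborhood $\mathcal U_1$ of $(S^\circ,0)$, there are an open neighborhood $\mathcal U$ and a sequence $\epsilon_n\to0$ with the following property. From any state in $\mathcal U$ at time $n$, with probability at least $1-\epsilon_n$, the process converges to some $(S_\infty,0)\in\mathcal U_1$ with $S_\infty$ on the manifold. Both $\mathcal U$ and $\epsilon_n$ depend only on $\mathcal U_1$, $\varphi$ and the bounds in (i) and (ii).

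*Proof:* A smooth change of coordinates preserves the form (3). We may thus take $S=(y,z)$ and $S^\circ=0$, with the manifold given by $z=0$. Then $\varphi=O(\|z\|)$. For a suitable inner product, $\langle z,\varphi_z\rangle\le-2\kappa\|z\|^2$ near $0$, where $\varphi_z$ is the $z$-component and $0<\kappa<1/3$. Shrink $\mathcal U_1$ so that its closure lies inside this region.

Put $\eta_u=G(S_{u-1},0,0,\omega_u)-\varphi(S_{u-1})$ up to the first exit from $\mathcal U_1$, and $\eta_u=0$ afterwards. Let $T_u=\sum_{j>u}\eta_j/j$. By Azuma's inequality and a union bound, $\|T_u\|\le u^{-1/3}$ for all $u\ge n$, except with probability $\epsilon_n\to0$.

Before exit, (ii) gives $\|e_u\|=O(\rho^{u-n}+1/u)$. On the above event, $\tilde S_u=S_u+T_u$ therefore satisfies

$$\tilde S_u=\tilde S_{u-1}+\gamma\varphi(\tilde S_{u-1})+\gamma\,O(u^{-1/3}+\rho^{u-n}).$$

For large $n$, the drift contracts $\|\tilde z\|$ by the factor $1-\kappa/u$. Summing the errors gives

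$$\|\tilde z_u\|=O\big((n/u)^\kappa(\|z_n\|+n^{-1/3})\big).$$

The total variation of $\tilde y_u$ is then $O(\|z_n\|+n^{-1/3})$. For small $\mathcal U$ and large $n$, no exit occurs, $y_u$ converges, and $z_u,e_u\to0$. For the remaining $n$, set $\epsilon_n=1$. ■

**Theorem A2:** Suppose that a linear functional $\ell$ satisfies $\ell L=\nu\ell$ with $\nu>0$, and that $\ell(G(S^\circ,0,0,\omega))$ is not almost surely constant. Then $(S^\circ,0)$ has a neighborhood $\mathcal U$ such that, almost surely, the process does not remain in $\mathcal U$ for all large $u$.

*Proof:* Choose $\beta\in(0,\nu)$ different from the real parts of all eigenvalues of $L$. Split vectors as $\Delta=\Delta^++\Delta^-$, according to real parts above and below $\beta$. For a suitable inner product and some $\kappa>0$, the two parts are orthogonal and

$$\langle\Delta^+,L\Delta^+\rangle\ge(\beta+\kappa)\|\Delta^+\|^2,\qquad\langle\Delta^-,L\Delta^-\rangle\le(\beta-\kappa)\|\Delta^-\|^2.$$

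The functional $\ell$ vanishes on the second subspace. Hence the difference $Y$ of two independent copies of $G(S^\circ,0,0,\omega)$ satisfies $\|Y^+\|\ge c_0$ with probability $p$, for some $c_0,p>0$. As $Y$ is bounded, we can fix $\zeta>0$ so that the form $Q(\Delta)=\|\Delta^+\|^2-\zeta\|\Delta^-\|^2$ satisfies $Q(Y)\ge c_0^2/2$ on this event. Whenever $\gamma$ and $\|r\|/\|\Delta\|$ are small enough,

$$Q(\Delta+\gamma(L\Delta+r))\ge(1+2\beta\gamma)Q(\Delta).\tag{12}$$

Let $\mathcal U$ be a ball of small radius $\eta$, and let $n$ be large in terms of $\eta$. Start two runs from the same state in $\mathcal U$ at time $n-1$. Give them independent inputs at time $n$ and identical inputs afterwards. Let $\Delta_u$ and $d_u$ be their differences in $S$ and $e$. By (i) and (ii), $n\Delta_n=Y+O(\eta)$ and $d_n=O(1/n)$. While both runs stay in $\mathcal U$,

$$\|d_u\|\le\rho\|d_{u-1}\|+O(\eta\|\Delta_{u-1}\|),$$

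$$\Delta_u=\Delta_{u-1}+\gamma L_u\Delta_{u-1}+\gamma\,O(\eta\|\Delta_{u-1}\|+\|d_{u-1}\|).$$

Here the matrices $L_u=\partial_SG(S^\circ,0,0,\omega_u)$ are i.i.d. and bounded, with mean $L$.

Suppose that $\|Y^+\|\ge c_0$. The ratio $\chi_u=\|d_u\|/\|\Delta_u\|$ is $O(1)$ at time $n$. By induction it stays bounded, $\Delta_u\neq0$, and $\chi_u\le\frac{1+\rho}2\chi_{u-1}+O(\eta)$. Put $n'=n+\lceil\sqrt n\rceil$. Then $\chi_u=O(\eta)$ for $u\ge n'$, and $n\Delta_{n'}=Y+O(\eta)$.

Let $T_u=\sum_{j>u}(L_j-L)/j$. The event $\sup_{u\ge n}\|T_u\|\le\eta$ is independent of $Y$, and has probability at least $1/2$ for large $n$. On this event, $\tilde\Delta_u=(I+T_u)\Delta_u$ satisfies $Q(\tilde\Delta_{n'})>0$ and

$$\tilde\Delta_u=\tilde\Delta_{u-1}+\gamma\big(L\tilde\Delta_{u-1}+O(\eta\|\tilde\Delta_{u-1}\|)\big),\qquad u>n'.$$

If both runs stayed in $\mathcal U$, then (12) would give $Q(\tilde\Delta_u)\to\infty$, which is impossible. So at least one run exits with probability at least $p/2$. The runs have the same law, so each exits with probability at least $p/4$.

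This bound holds from every state in $\mathcal U$ at every large time. Lévy's zero-one law completes the proof. ■
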